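# A DIFFERENTIAL INEQUALITY FOR MINIMAX CONFIDENCE SPHERES FOR A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal with mean $\theta$ and identity covariance. Stein showed that $X+g(X)$ is a minimax point estimator when $2\operatorname{div}g+|g|^2\le0$. We prove a counterpart for set estimation that requires no symmetry of $g$. If $2\operatorname{div}g+|g|^2+q$ is negative by an explicit margin, involving $g$, $q$ and their first derivatives, then the usual confidence sphere can be moved to $X+g(X)$, and its squared radius reduced by $q(X)$, with no loss of coverage probability at any $\theta$. One form of the criterion treats smooth, moderate shrinkage at every confidence level and gives improvements from $p=4$ on. A second treats Lipschitz shrinkage of full strength in high dimension, and its leading constant is best possible. At a fixed level of at least $2/3$, it gives minimax spheres of reduced radius centered at regular Baranchik estimators, at Stein estimators that shrink toward penalized least squares fits, and at the positive-part Efron–Morris estimator of a tall matrix, provided the number of directions shrunk exceeds a large constant that is free of $p$.

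**1. Introduction.** Suppose that $X\sim N_p(\theta,I)$ and $P(\chi_p^2\le c^2)=1-\alpha$. The usual confidence set is

$$C_X^0=\{\theta:|\theta-X|^2\le c^2\}.\tag{1.1}$$

Any set whose volume never exceeds that of $C_X^0$, and whose coverage probability is at least $1-\alpha$ for all $\theta$, is minimax. We say that it *dominates* $C_X^0$ if its coverage probability exceeds $1-\alpha$ for all $\theta$.

In point estimation there is a general test for minimaxity. By the identity of Stein (1981), the risk of $X+g(X)$ is $p+E_\theta\{2\operatorname{div}g+|g|^2\}$, so it suffices to check a differential inequality in which $\theta$ does not appear. The identity suggests that the sphere

$$C_{g,q}=\{\theta:|\theta-X-g(X)|^2\le c^2-q(X)\},\qquad q\ge0,\tag{1.2}$$

should be minimax when something like

$$2\operatorname{div}g+|g|^2+q\le0\tag{1.3}$$

holds. Stein (1981) proposed variable radius spheres on heuristic grounds of this kind. Our purpose is to turn (1.3), with a margin, into a theorem.

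The exact theory has so far proceeded one estimator at a time. After Stein (1962), Brown (1966) and Joshi (1967) established that $C_X^0$ can be dominated for $p\ge3$. Hwang and Casella (1982) gave the first explicit example, the sphere recentered at a positive-part James–Stein estimator for $p\ge4$, and they pointed to the difficulty of using integration by parts in set estimation. Their theorem was extended to $p=3$ (Hwang and Casella, 1984), to spherical distributions (Hwang and Chen, 1986) and to shrinkage toward a subspace (Casella and Hwang, 1987). Sets of reduced volume were studied, analytically or numerically, by Casella and Hwang (1983), Shinozaki (1989), Tseng and Brown (1997) and Samworth (2005); see the survey of Casella and Hwang (2012). These explicit constructions use symmetry about a point or subspace to reduce the coverage probability to a low-dimensional integral.

For other estimators, the closest work is that of Li (1989), Beran and Dümbgen (1998) and Bellec and Zhang (2021), in which spheres based on Stein's risk estimate attain their level asymptotically. The adaptive spheres of Baraud (2004) and Cai and Low (2006) have guaranteed coverage, but are not required to stay within the usual radius. An approximation with an additive error cannot establish domination, since the gain in coverage typically tends to zero far from the shrinkage target. Each error has to be bounded by a fraction of the gain at the same $\theta$.

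We give two criteria that achieve this. The simplest case of the main one is as follows. Write $Dg$ for the Jacobian matrix, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $\alpha\le1/3$, $L\ge1$ and $0<\gamma\le1$. Let $g\not\equiv0$ be $L$-Lipschitz, and suppose that

$$\operatorname{div}g+|g|^2\le0,\qquad\|Dg\|_F^2\le L|\operatorname{div}g|,\qquad k\|Dg\|\le|\operatorname{div}g|,\tag{1.4}$$

where $k$ is a large constant that depends only on $\alpha$, $L$ and $\gamma$. Then, with $\delta(X)=X+g(X)$, the sphere

$$\{\theta:|\theta-\delta(X)|^2\le c^2-(1-\gamma)|\delta(X)-X|^2\}\tag{1.5}$$

dominates $C_X^0$. For $g=\nabla\log m$, the first condition in (1.4) is Stein's condition that $m$ be superharmonic. The last says that the shrinkage is spread over at least $k$ directions. The center is the estimator itself, with no damping or smoothing, and the statement is false with $1+\gamma$ in place of $1-\gamma$.

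The proofs integrate over spheres about $\theta$. When the acceptance region is star shaped, an integration by parts along its boundary gives an exact identity for the coverage probability. In general we use a change of variables on each sphere, which gives an exponential form of Stein's identity. The margin in (1.3) forces the resulting measure of gain to vary slowly with the radius, and so the losses on all spheres can be charged to the gain on the sphere of radius $c$.

Section 2 contains the identity and a criterion suited to small $p$. Section 3 contains the main theorem, and Section 4 applies it. Section 5 discusses sharpness and limitations. Two lemmas on spherical integrals are in the Appendix.

**2. A representation of the coverage probability.** Throughout, $f$ and $F$ are the density and distribution function of $|X-\theta|$, and $\ell=\|Dg\|$. The symbol $E$ without a subscript denotes the average over a uniformly distributed unit vector $u$. All hypotheses on $g$ and $q$ are unchanged by translation of their argument, so in the proofs we take $\theta=0$.

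In this section $g$ and the radius $r=(c^2-q)^{1/2}$ are continuously differentiable, $0<r\le c$, and

$$(\ell+|\nabla r|)^2+|g|^2/r^2<1\quad\text{for all }x.\tag{2.1}$$

It follows that

$$\vartheta=\arcsin(\ell+|\nabla r|)+\arcsin(|g|/r)<\pi/2.$$

LEMMA 2.1. *Under* (2.1), *the set of $x$ for which $C_{g,q}$ covers $\theta$ has the form $\{\theta+\rho u:0\le\rho\le R(u),\ |u|=1\}$, with $R$ positive and continuously differentiable. The vector $N=u-\nabla R/R$ satisfies $|N|\le\sec\vartheta$ and $|N-u|\le\tan\vartheta$. For every continuously differentiable $\psi$,*

$$\begin{aligned}(p-1)E\{(R-c)\psi(R)\}={}&-E\Big[R\psi(R)\Big\{\operatorname{div}g-N\cdot(Dg)u+(p-1)\frac{c-r\cos\beta}{R}\Big\}\Big]\\&+E\{R\psi'(R)\,g\cdot(N-u)\}.\end{aligned}\tag{2.2}$$

*Here functions of $x$ are evaluated at $\theta+R(u)u$, and $\beta$ is the angle between $u$ and $Ru+g$.*

REMARK. For $\psi(R)=\{F(R)-F(c)\}/(R-c)$, the expectation on the left of (2.2) is exactly $P_\theta(\theta\in C_{g,q})-(1-\alpha)$.

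PROOF. The set in question is $\{H\le0\}$, where $H(x)=|x+g(x)|-r(x)$. Since $|g|<r\le c$, we have $H(0)<0$, and $H(x)>0$ for $|x|\ge2c$.

At a zero of $H$, put $v=(x+g)/r$. Then $\nabla H=v+(Dg)^{\mathsf T}v-\nabla r$, which makes an angle of at most $\arcsin(\ell+|\nabla r|)$ with the unit vector $v$. Also $x=rv-g$ makes an angle of at most $\arcsin(|g|/r)$ with $v$. Hence the angle between $\nabla H$ and $x$ is at most $\vartheta<\pi/2$. Each ray therefore contains exactly one zero, and $R$ is continuously differentiable by the implicit function theorem. Differentiating $H(R(u)u)=0$ gives $N=\nabla H/(u\cdot\nabla H)$, and the bounds on $N$ follow.

Apply Lemma 1 of the Appendix to $G(u)=\psi(R(u))\,g(R(u)u)$. Since $\nabla R=-R(N-u)$, the chain rule gives

$$\sum_ie_i\cdot\partial_iG=R\psi(R)\{\operatorname{div}g-N\cdot(Dg)u\}-R\psi'(R)\,g\cdot(N-u).$$

On the other hand $u\cdot g=r\cos\beta-R=-(R-c)-(c-r\cos\beta)$. This proves (2.2). □

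The quantities in (2.2) that depend on $\theta$ can all be bounded by functions of $x$ alone. Let $\mu=f(c)/\alpha$.

THEOREM 2.1. *Let $p\ge2$ and $0<\alpha<1$. Suppose that* (2.1) *holds and that, for all $x$,*

$$2\operatorname{div}g+(p-1)\Big\{\frac{|g|^2}{r^2-|g|^2}+\frac{2(c-r)}{r-|g|}\Big\}+2\ell\sec\vartheta+2\mu|g|\tan\vartheta\le0.\tag{2.3}$$

*Then $C_{g,q}$ is minimax. If* (2.3) *is strict for all $x$, then $C_{g,q}$ dominates $C_X^0$.*

PROOF. Since $f$ is log-concave, so is $1-F$, and $1-F(R)\le\alpha e^{-\mu(R-c)}$. Thus the coverage probability exceeds $1-\alpha$ by at least $E\{(R-c)\psi(R)\}$, where

$$\psi(R)=\alpha\mu\int_0^1e^{-\mu t(R-c)}\,dt.$$

This function is positive, and $|\psi'|\le\mu\psi$.

By the law of cosines, $|g|^2=(r-R)^2+2rR(1-\cos\beta)$. Maximizing a quadratic in $1/R$ gives

$$\frac{r(1-\cos\beta)}{R}=\frac{|g|^2-(r-R)^2}{2R^2}\le\frac{|g|^2}{2(r^2-|g|^2)}.$$

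Also $R\ge r-|g|$, so $(c-r)/R\le(c-r)/(r-|g|)$. With the bounds on $N$, these show that the right side of (2.2) is at least $-\frac12E\{R\psi(R)B\}$, where $B$ is the left side of (2.3). □

To illustrate, call a Lipschitz map $T$ a *smoother with $d$ residual degrees of freedom* if $DT$ is almost everywhere symmetric, with eigenvalues in $[0,1]$ and trace at most $p-d$. Examples are $T=0$, ridge and spline smoothers, and the fitted values from least squares with a convex penalty on at most $p-d$ regressors.

COROLLARY 2.1. *Let $T$ be a continuously differentiable smoother with $d\ge4$ residual degrees of freedom, and let $z=X-T(X)$. The sphere of radius $c$ centered at $X-az/(b+|z|^2)$ dominates $C_X^0$ if $a>0$, $b\ge\max(4a,4a^2/c^2)$ and*

$$a\Big\{\frac{p-1+2\mu c}{c^2}+\frac{\mu}{\sqrt b}\Big\}<\frac{7d-22}{4}.\tag{2.4}$$

PROOF. Put $s=a/(b+|z|^2)$. Then $Dg=-s\{I-2zz^{\mathsf T}/(b+|z|^2)\}Dz$, so $\ell\le s\le1/4$ and $\operatorname{div}g\le-(d-2)s$. Also $|g|^2\le as$ and $|g|\le a/(2\sqrt b)\le c/4$. Hence $\sec\vartheta\le8/7$ and $\tan\vartheta\le(8/7)(\ell+|g|/c)$. The left side of (2.3) is therefore at most

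$$\frac{8s}{7}\Big\{-\frac74(d-2)+\frac{a(p-1+2\mu c)}{c^2}+2+\frac{\mu a}{\sqrt b}\Big\}<0.\qquad\square$$

For $T=0$ this gives explicit constants for the set of Joshi (1967). When $p=10$ and $\alpha=.10$, for instance, $\mu\approx2.30$ and one may take $a=5$, $b=20$.

**3. Minimax spheres for Lipschitz estimators.** Condition (2.1) excludes positive-part estimators and other rules that shrink at full strength. Their acceptance regions need not be star shaped. The next theorem makes no assumption on that shape. The set (1.2) is understood to be empty if $q(X)>c^2$.

THEOREM 3.1. *Let $L\ge1$, $K=10^5L^2$, $0<\eta\le1$ and $p\ge3$, and assume that*

$$\eta^2p\ge K\log p,\qquad p\le c^2\le(1+\eta/K)p.\tag{3.1}$$

*Let $g$ be $L$-Lipschitz and let $q\ge0$ be locally Lipschitz. If, almost everywhere,*

$$2\operatorname{div}g+(1+\eta)(|g|^2+q)+\eta\|Dg\|_F^2+\frac K\eta\Big(\|Dg\|+\frac{|\nabla q|}{\sqrt p}\Big)\le0,\tag{3.2}$$

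*then $C_{g,q}$ is minimax. It dominates $C_X^0$ unless $g$ and $q$ both vanish identically.*

REMARK. For fixed $L$ and $\alpha\le1/3$, condition (3.1) allows $\eta$ to tend to zero at the rate $\{(\log p)/p\}^{1/2}$. For fixed $L$ and $\eta$, it allows $\alpha$ to be exponentially small in $p$.

The proof uses three lemmas, in which $g$ and $q$ are assumed smooth. Put

$$A=-2\operatorname{div}g,\qquad h=|g|^2+q,\qquad\Lambda=\ell+\frac{|\nabla q|}{\sqrt p},\qquad S=\frac\eta2h+\frac K{2\eta}\Lambda.$$

By (3.2), $|g|^2\le h\le A\le2p\ell\le2pL$. Define

$$\sigma=\frac{\eta\sqrt p}{20L},\qquad\rho_0=\Big(1-\frac\eta{10}\Big)\sqrt p,\qquad W=[\rho_0,c+1].$$

Condition (3.1) implies $\eta^2p\ge K$, so $p\ge10^5$ and $\sigma\ge15$. For $\rho\in W$ we have

$$0.9\sqrt p\le\rho\le1.01\sqrt p,\qquad p/\rho^2\le1+\eta/4,\qquad|g|/\rho\le2L.\tag{3.3}$$

We also record that

$$0\le-(\log f)'(c)=\frac{c^2-p+1}{c}\le\frac{2\eta\sqrt p}{K}.\tag{3.4}$$

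At $x=\rho u$ let

$$w=u\cdot g+\frac h{2\rho},\qquad Z(\rho,u)=e^{\sigma w},\qquad\Phi(\rho)=1-EZ(\rho,u).$$

Call $x$ a *miss* if $C_{g,q}$ fails to cover $\theta=0$ when $X=x$. This means that $\rho^2+2\rho w>c^2$. Since $c^2-\rho^2\ge2\rho(c-\rho)$,

$$Z(\rho,u)>e^{\sigma(c-\rho)}\quad\text{at every miss.}\tag{3.5}$$

The function $\Phi$ measures the gain on the sphere of radius $\rho$. The first lemma shows that it is nonnegative and controls the radial variation of $Z$.

LEMMA 3.1. *For $\rho\in W$,*

$$E(1-Z)^2\le2\Phi(\rho),\qquad E\ell\le9L\,\Phi(\rho),\qquad E|\partial_\rho Z|\le\frac\sigma{100}\,\Phi(c)\,e^{\sigma|\rho-c|/100}.$$

PROOF. Let $\tau=\sigma\rho/(p-1)$. By (3.3), $\eta/(23L)\le\tau\le\eta/(16L)$, and Lemma 2 of the Appendix applies with $t=2\tau$. Its exponent equals

$$2\sigma w+\tau\Big\{A+2u\cdot(Dg)u-\frac{p-1}{\rho^2}h-4\tau(|g|^2+\|Dg\|_F^2)\Big\}.$$

By (3.2), (3.3) and $4\tau\le\eta/4$, the expression in braces is at least $S$. Hence

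$$E(Z^2e^{\tau S})\le1.\tag{3.6}$$

In particular $EZ^2\le1$, which gives the first assertion. Jensen's inequality applied to (3.6) gives $E(Ze^{\tau S/2})\le1$, and therefore

$$E(ZS)\le2\Phi/\tau\le46L\Phi/\eta.\tag{3.7}$$

Considering the cases $Z\ge1/2$ and $Z<1/2$, we see that $\ell\le2Z\ell+4L(1-Z)^2$. Since $\ell\le2\eta S/K$, it follows that $E\ell\le(184L/K+8L)\Phi\le9L\Phi$.

Finally,

$$\partial_\rho w=u\cdot(Dg)u+\frac{2g\cdot(Dg)u+u\cdot\nabla q}{2\rho}-\frac h{2\rho^2}.$$

Using (3.3) and $\eta^2p\ge K$, we get $|\partial_\rho w|\le3L\Lambda+h/p\le6L\eta S/K$. By (3.7),

$$|\Phi'(\rho)|\le E|\partial_\rho Z|\le\frac{276L^2}{K}\,\sigma\Phi(\rho)\le\frac\sigma{100}\Phi(\rho).$$

Gronwall's inequality gives $\Phi(\rho)\le\Phi(c)e^{\sigma|\rho-c|/100}$, and the last assertion follows. □

LEMMA 3.2. *Let $R(u)$ be the infimum of the $\rho\in[\rho_0,c+2/\sigma]$ for which $\rho u$ is a miss, with $R(u)=c+2/\sigma$ if there is none. Then*

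$$EF(R)-F(c)\ge\frac{3f(c)\Phi(c)}{4\sigma}.$$

PROOF. The function $(\log f)'$ is decreasing, and $(\log f)''\ge-2$ on $[c,\infty)$. By (3.4), $(\log f)'\ge-2\eta\sqrt p/K-2\ge-\sigma/2$ on $(0,c+1]$. Thus $f(\rho)e^{\sigma\rho/2}$ is nondecreasing there. Writing $t=\sigma(c-R)\ge-2$, we obtain, for either sign of $t$,

$$F(c)-F(R)\le\frac{f(c)}\sigma\,2(e^{t/2}-1).\tag{3.8}$$

We claim that, for each $u$,

$$2(e^{t/2}-1)\le Z(c,u)-1+6\int_We^{-\sigma|\rho-c|/2}|\partial_\rho Z|\,d\rho.\tag{3.9}$$

If $t=-2$, the left side is less than $-1$ and the claim is clear. Otherwise (3.5) and continuity give $Z(R,u)\ge e^t$. The total variation $V$ of $Z(\cdot,u)$ between $R$ and $c$ is then at least $e^t-Z(c,u)$, and the last term of (3.9) is at least $6e^{-|t|/2}V$.

If $|t|\le2$, then (3.9) follows from

$$2(e^{t/2}-1)\le e^t-1\le Z(c,u)-1+V.$$

If $t>2$, we may assume $Z(c,u)<2e^{t/2}-1$, since otherwise there is nothing to prove. Then $V\ge(e^{t/2}-1)^2\ge e^t/3$, so $6e^{-t/2}V\ge2e^{t/2}$, and (3.9) again holds.

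By Lemma 3.1, the expectation of the right side of (3.9) is at most

$$-\Phi(c)+\frac{6\sigma}{100}\Phi(c)\int_{-\infty}^\infty e^{-0.49\sigma|y|}\,dy\le-\frac34\Phi(c).$$

Together with (3.8), this proves the lemma. □

It remains to treat the misses inside the sphere of radius $\rho_0$. That ball has very small probability, but $\Phi(c)$ may be smaller still, so the bound must be proportional to $\Phi(c)$.

LEMMA 3.3. $P_0(|X|<\rho_0,\ X\text{ is a miss})\le f(c)\Phi(c)/(4\sigma)$.

PROOF. For $\rho>0$ let $m(\rho)=EA(\rho u)$ and $\Theta(\rho)=-E\{u\cdot g(\rho u)\}$. Lemma 1 of the Appendix, with $G(u)=g(\rho u)$, and (3.2) give

$$\frac{2(p-1)}\rho\Theta(\rho)=E\{A+2u\cdot(Dg)u\}\ge(1+\eta)Eh(\rho u).\tag{3.10}$$

Since $\ell\le\eta A/K$, the middle expression lies between $m/2$ and $2m$. Hence $|\Theta'|\le E\ell\le\eta m/K\le j\Theta/\rho$, where $j=4\eta p/K$. It follows that

$$\Theta(\rho)\le\Theta(c)\max(c/\rho,\rho/c)^j\quad\text{for all }\rho>0.\tag{3.11}$$

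By Lemma 3.1, $m(c)\le2pE\ell(cu)\le18Lp\,\Phi(c)$. Thus, for $\rho<c$,

$$m(\rho)\le4m(c)(c/\rho)^{j+1}\le72Lp\,\Phi(c)(c/\rho)^{j+1}.$$

At a miss, $(\rho+\sqrt h)^2>c^2$. If $\rho<\rho_0$, this forces $h>\eta^2p/100\ge1$. The fraction of misses on such a sphere is therefore at most $Eh\le m(\rho)$.

The logarithm of $(c/\rho)^{j+1}f(\rho)/f(c)$ vanishes at $c$ and has second derivative at most $-1$. By (3.4), its first derivative at $c$ is at least $-7\eta\sqrt p/K$. So it is at most $-y^2/4$ when $y=c-\rho\ge\eta\sqrt p/10$. Hence

$$\int_0^{\rho_0}(c/\rho)^{j+1}f(\rho)\,d\rho\le\frac{20f(c)}{\eta\sqrt p}\,e^{-\eta^2p/400}\le\frac{f(c)}{L\sigma}\,p^{-250},$$

by (3.1). The required probability is at most $72p^{-249}f(c)\Phi(c)/\sigma$. □

PROOF OF THEOREM 3.1. Suppose first that $g$ and $q$ are smooth. There is no miss $\rho u$ with $\rho_0\le\rho<R(u)$, so the three lemmas give

$$P_0(0\in C_{g,q})-(1-\alpha)\ge\frac{f(c)\Phi(c)}{2\sigma}\ge\frac{f(c)}{4\sigma}E\{1-Z(c,u)\}^2.\tag{3.12}$$

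In general, convolve $g$ and $q$ with smooth probability densities whose supports shrink to the origin. The Lipschitz bound is preserved. So is (3.2), since its left side is a convex function of $(g,q,Dg,\nabla q)$. The approximations converge locally uniformly, and a miss for $(g,q)$ is eventually a miss for the approximations. By Fatou's lemma, the inequality between the extreme members of (3.12) holds in the limit. This proves minimaxity.

Inequality (3.11) and the inequality between the extreme members of (3.10) also hold in the limit. Suppose that the coverage probability equals $1-\alpha$. Then $w=0$ on the sphere of radius $c$, so $\Theta(c)=Eh(cu)/(2c)$. Since $c^2\ge p$, (3.10) forces $\Theta(c)=0$. By (3.11) and (3.10), $h$ vanishes everywhere. □

The following form of the theorem is easier to check.

COROLLARY 3.1. *Given $0<\alpha\le1/3$, $L\ge1$ and $0<\gamma\le1$, there is a constant $k=k(\alpha,L,\gamma)$ with the following property. Let $\gamma\le\lambda\le1$, and let $g\not\equiv0$ be $L$-Lipschitz and satisfy, almost everywhere,*

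$$2\operatorname{div}g+(1+\lambda)|g|^2\le0,\qquad\|Dg\|_F^2\le L|\operatorname{div}g|,\qquad k\|Dg\|\le|\operatorname{div}g|.\tag{3.13}$$

*Then $C_X^0$ is dominated by*

$$\{\theta:|\theta-X-g(X)|^2\le c^2-(\lambda-\gamma)|g(X)|^2\}.\tag{3.14}$$

PROOF. Take $q=(\lambda-\gamma)|g|^2$ and $\eta=\gamma/(6L)$. Then $h\le(1-\gamma/2)A$ and $\eta(h+\|Dg\|_F^2)\le\gamma A/4$. Since $|\nabla q|\le2|g|\ell$ and $|g|^2\le2pL$, we have $\Lambda\le4L\ell\le2LA/k$. Thus (3.2) holds if $k\ge48KL^2/\gamma^2$.

Because $g\not\equiv0$ and $|\operatorname{div}g|\le p\ell$, (3.13) forces $p\ge k$. A log-concave random variable exceeds its mean with probability at least $1/e$, so $\alpha\le1/3$ gives $c^2\ge p$. Also $c^2/p\to1$ as $p\to\infty$. Hence (3.1) holds once $k$ is large enough. □

**4. Applications.** Fix $\alpha\le1/3$ and $0<\gamma\le1$, and let $k=k(\alpha,4,\gamma)$.

THEOREM 4.1. *The sphere* (3.14) *dominates $C_X^0$ when it is centered at any of the following estimators.*

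(a) *The Baranchik* (1970) *estimator $\{1-\varphi(|X|^2)/|X|^2\}X$, where $p\ge k+2$, $\gamma\le\lambda\le1$, $\varphi\not\equiv0$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, and $0\le\varphi(t)\le\min\{t,2(p-2)/(1+\lambda)\}$.*

(b) *With $\lambda=1$, the estimator*

$$T(X)+\Big(1-\frac{d-2}{|X-T(X)|^2}\Big)^+\{X-T(X)\},$$

*where $T$ is any smoother with $d\ge k+2$ residual degrees of freedom.*

(c) *With $\lambda=1$, the positive-part version of the estimator of Efron and Morris* (1972). *Here $X$ is an $n\times m$ matrix with $n\ge2m$ and $a=n-m-1\ge k$, distance is measured in the Frobenius norm, and each singular value $t_i$ of $X$ is replaced by $(t_i-a/t_i)^+$.*

PROOF. We verify (3.13) with $L=4$.

(a) Put $t=|x|^2$ and $s=\varphi(t)/t\le1$. The hypotheses make $\varphi$ Lipschitz, with $0\le\varphi'\le s$. The symmetric matrix $Dg$ has the eigenvalue $-s$ with multiplicity $p-1$, and the remaining eigenvalue is $s-2\varphi'\in[-s,s]$. Hence $\ell=s$, $-\operatorname{div}g\ge(p-2)s$ and $\|Dg\|_F^2\le ps$, while $|g|^2=\varphi s$.

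(b) Put $z=x-T(x)$ and $s=\min\{1,(d-2)/|z|^2\}$, so that $g=-sz$. Almost everywhere $Dg=-sO\,Dz$, where $O$ is either $I$ or the reflection $I-2zz^{\mathsf T}/|z|^2$. Hence

$$\ell\le s,\qquad-\operatorname{div}g\ge s(\operatorname{tr}Dz-2),\qquad\|Dg\|_F^2\le s\operatorname{tr}Dz,\qquad|g|^2\le(d-2)s.$$

Since $\operatorname{tr}Dz\ge d$, (3.13) follows.

(c) The map $-g$ applies $\psi(t)=\min(t,a/t)$ to the singular values. It is 1-Lipschitz in the Frobenius norm, as one sees by applying the odd extension of $\psi$ to the symmetric dilation of $X$. Write $\psi_i=\psi(t_i)$ and $s_i=\psi_i/t_i\le1$. The standard formula for the differential of such a map (see Candès, Sing-Long and Trzasko, 2013) shows that $-Dg$ is almost everywhere symmetric. Its eigenvalues are the numbers $\psi'(t_i)=\pm s_i$, the numbers $s_i$, each with multiplicity $n-m$, and, for $i<j$, the pairs

$$\frac{\psi_i-\psi_j}{t_i-t_j},\qquad\frac{\psi_i+\psi_j}{t_i+t_j}.$$

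Each member of a pair is at most $\max(s_i,s_j)$ in absolute value. Their sum is $2(t_i\psi_i-t_j\psi_j)/(t_i^2-t_j^2)$, which is nonnegative because $t\psi(t)$ is nondecreasing. Therefore

$$\ell\le\max_is_i,\qquad-\operatorname{div}g\ge a\sum_is_i\ge|g|^2,\qquad\|Dg\|_F^2\le(n+m-1)\sum_is_i\le4a\sum_is_i.\qquad\square$$

Part (a) includes, with $\lambda=1$, the generalized Bayes estimator for Stein's prior $|\theta|^{2-p}$. With $\lambda=\gamma$ it gives spheres of fixed radius for all but an arbitrarily small fraction of the range $\varphi\le2(p-2)$ familiar from point estimation, once $p$ is large.

The reduction in radius can be substantial. In (c), suppose that $\theta$ has rank $\nu$ and that $m/n\to0$. The $m-\nu$ smallest singular values of $X$ are then $\sqrt n\{1+o_P(1)\}$, however large $\theta$ is. The squared radius is consequently at most $\{\gamma+\nu/m+o_P(1)\}c^2$.

Conditions (3.13) and the Lipschitz bound are preserved under translations and convex combinations. They are also preserved when different rules, possibly including $g=0$, act on orthogonal subspaces. Corollary 3.1 therefore applies to fixed averages of the estimators above, and to blockwise versions with any number of blocks, with the same $k$ and the smallest $\lambda$ involved.

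For the estimators in (a), small dimensions can be handled by a direct comparison. Hwang and Casella (1982, Theorem 3.1) show that, for $p\ge4$, the sphere of radius $c$ centered at $\delta_a(X)=(1-a/|X|^2)^+X$ is minimax for $0\le a\le a_0$, where $a_0$ solves

$$\{c+(c^2+a_0)^{1/2}\}^{p-3}=a_0^{(p-3)/2}e^{c\sqrt{a_0}}.$$

PROPOSITION 4.1. *Let $p\ge4$. If $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing and $0\le\varphi(t)\le\min(t,a_0)$, then the sphere of radius $c$ centered at $\delta(X)=\{1-\varphi(|X|^2)/|X|^2\}X$ is minimax.*

PROOF. Let $B$ be the ball of radius $c$ about $\theta$. If $|\theta|\le c$, then $x\in B$ implies $\delta(x)\in B$ by convexity, as in Theorem 2.1 of Hwang and Casella (1982).

Otherwise put $s_0=(|\theta|^2-c^2)^{1/2}$. The length $|\delta(x)|$ is a continuous nondecreasing function of $|x|$, and it equals $s_0$ at some $|x|=r_0$. Take $a=\varphi(r_0^2)$. By the monotonicity of $\varphi$, $\delta(x)$ lies on the segment joining $\delta_a(x)$ to $s_0x/|x|$. A ray from the origin that meets $B$ does so in a chord whose endpoints have norms with product $s_0^2$. Thus $\delta_a(x)\in B$ implies $s_0x/|x|\in B$, and hence $\delta(x)\in B$. □

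**5. Comments and generalizations.** The coefficient $\lambda-\gamma$ in (3.14) cannot be replaced by any fixed $\lambda'>\lambda$. To see this, take the positive-part James–Stein estimator with $a=2(p-2)/(1+\lambda)$, which satisfies (3.13) with $L=2$ for large $p$. Let $|\theta|^2=2p$ and $\kappa=2/(1+\lambda)$. By the law of large numbers,

$$|g(X)|^2/p\to\kappa^2/3,\qquad|X+g(X)-\theta|^2/p\to1+(\kappa^2-2\kappa)/3=1-\lambda\kappa^2/3.$$

With squared radius $c^2-\lambda'|g|^2$, the coverage probability therefore tends to zero.

Some restriction on the level is also unavoidable. Brown and Hwang (1989) showed that no estimator can improve the coverage probability of $C_X^0$ for all $\theta$ and all $c$ at once. The calculations reported by Hwang and Casella (1982) for $a=2(p-2)$ indicate that, even at a fixed level, (1.3) is not sufficient without a margin.

We have not tried to optimize $K$, and as it stands Theorem 3.1 applies only in very high dimension. Theorem 2.1 has modest constants but does not reach positive-part rules. Both require the divergence to outweigh the operator norm of $Dg$, which leaves out coordinatewise thresholding, for example. In Corollary 2.1 this requirement is the source of the condition $d\ge4$, since integration by parts over a surface loses one direction.

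A known covariance matrix $\Sigma$ is handled by applying the results to $\Sigma^{-1/2}X$. The proof of Theorem 2.1 uses normality only through spherical symmetry and the log-concavity of $1-F$, so it holds for every spherically symmetric density with that property and with $f$ continuous and positive at $c$. We have not treated unknown variance.

## APPENDIX

At a unit vector $u$, let $u,e_1,\dots,e_{p-1}$ be a positively oriented orthonormal basis, and let $\partial_i$ denote differentiation along the unit sphere in the direction $e_i$. The first lemma is standard; for the use of the divergence theorem on spheres in point estimation, see Brandwein and Strawderman (1991).

LEMMA 1. *If $G$ is a continuously differentiable map from the unit sphere to $\mathbb R^p$, then $E\sum_ie_i\cdot\partial_iG=(p-1)E(u\cdot G)$.*

PROOF. The tangential field $G-(u\cdot G)u$ has surface divergence $\sum_ie_i\cdot\partial_iG-(p-1)u\cdot G$, and this integrates to zero. □

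The second lemma is a spherical analogue of the change of variables formula for Gaussian measure of Ramer (1974).

LEMMA 2. *Let $g$ be smooth, $t>0$ and $\rho^2\ge1+p/2$. Suppose that $t(\|Dg\|+|g|/\rho)\le1/2$ on the sphere of radius $\rho$. Then, with $g$ and $Dg$ evaluated at $\rho u$,*

$$E\exp\Big[t\Big\{\frac{p-1}\rho\,u\cdot g-\operatorname{div}g+u\cdot(Dg)u\Big\}-t^2(|g|^2+\|Dg\|_F^2)\Big]\le1.$$

PROOF. Let $y(u)=u-tg(\rho u)/\rho$. Since $t|g|/\rho<1$, the map $u\mapsto y/|y|$ is homotopic to the identity. It has degree one, so its Jacobian $J$ satisfies $EJ=1$.

Define a matrix $M$ by $Mu=g/\rho$ and $Me_i=(Dg)e_i$. Then

$$J=|y|^{-p}\det(y,\partial_1y,\dots,\partial_{p-1}y)=|y|^{-p}\det(I-tM).$$

We have $t\|M\|\le1/2$, and $|\operatorname{tr}M^j|\le\|M\|^{j-2}\|M\|_F^2$ for $j\ge2$. Hence the determinant is positive, and the logarithmic series gives

$$\log\det(I-tM)\ge-t\operatorname{tr}M-t^2\|M\|_F^2.$$

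Here $\operatorname{tr}M=u\cdot g/\rho+\operatorname{div}g-u\cdot(Dg)u$ and $\|M\|_F^2\le\|Dg\|_F^2+|g|^2/\rho^2$. Also, from $\log|y|^2\le|y|^2-1$,

$$\log|y|^{-p}\ge\frac{pt}\rho\,u\cdot g-\frac{pt^2}{2\rho^2}|g|^2.$$

Adding these bounds and using $\rho^2\ge1+p/2$ shows that $\log J$ is at least the exponent in the statement. □
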